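# The Price of Pilot-Free Control over Gauss–Markov Fading: Stabilizability Thresholds for Single-Actuator Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pilot-free wireless control, the channel is learned only from the plant's response to its commands. When many subcarriers drive one actuator, this response reveals a single linear combination of their gains per slot. We determine, up to constant factors, which plants can then be stabilized. We consider a controllable single-actuator linear plant with nondegenerate Gaussian noise, $N$ independent Gauss–Markov Rayleigh subcarriers with coherence time $T$, and no transmit-power constraint. The controller may add $q\ge0$ pilots per slot, each measuring one further linear combination. We prove that a condition of the form
$$\min\{N,T\}\ \ge\ \text{const}\cdot\max\{\mu(A),\ \rho(A)^{p/(q+1)}\}$$
is both necessary and sufficient for $p$th-moment stabilization. Here $\mu(A)$ and $\rho(A)$ are the plant's Mahler measure and spectral radius, and the two constants depend only on $p$, $q$ and the state dimension. For a scalar plant and $N\le T$, the largest mean-square stabilizable pole therefore has order $\sqrt N$ without pilots and order $N$ with one pilot. Exact delayed knowledge of all gains does not improve this order. Our necessary conditions cover all causal policies and extend to arbitrary input matrices. Sufficiency is attained by an explicit controller that beamforms along a pessimistic channel estimate and probes in every slot.

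## I. Introduction

### A. Background

A controller that reaches its plant over a fading link needs channel state information (CSI), which is usually obtained from pilots. Tang, Li, Stavrou and Kountouris [1] recently proposed to dispense with them. In their orthogonal frequency-division multiplexing (OFDM) architecture, each state transition is a linear measurement of the subcarrier gains, and a Kalman filter turns these measurements into a channel prediction.

The usual protection against fading is diversity, in which many subcarriers or antennas serve the same actuator. Diversity is hard to use without pilots. The plant reports only the gain of the combination that was just used. To learn anything else, the controller must send part of its command through gains that it does not know, and the resulting error enters an unstable plant. This leads us to ask: *How much instability can $N$ subcarriers overcome without pilots, and how many pilots recover what is lost?*

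### B. Prior Art

For actuation gains that are independent over time, stabilizability thresholds go back to the uncertainty threshold principle [2]. They include the Mahler-measure conditions of Elia [3] and of Xiao, Xie and Qiu [4], and the control capacity of Ranade and Sahai [5], which treats all moments of scalar plants. In these models past observations say nothing about future gains, so there is nothing to explore.

For hidden finite-state Markov parameters, Xue and Guo [6] characterized adaptive stabilizability by Riccati-like equations, and Z. Guo [7] recently treated continuous time. Both assume that the modes can be distinguished from the state. Here the channel receives $N$ new Gaussian innovations per slot, while the controller sees one number. The stability theorem of [1] is conditional on the solvability of a functional Riccati equation and gives no threshold.

The conflict between probing and regulation is the subject of dual control [8]. Recent work includes a minimax solution for an unknown input vector [9] and an analysis of certainty equivalence for a constant scalar gain [10]. In communications, the coherence time is known to limit the number of useful antennas [11], [12]. To our knowledge, no earlier result gives the dependence of the stabilizability threshold on the numbers of subcarriers and pilots when the channel is learned from the plant.

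Our controller borrows two ideas. Learning a beam from small perturbations is used in feedback beamforming [13], [14]. Biasing an estimate by a cost appears in Whittle's minimum-stress estimate [15] and, with the opposite sign, in the work of Kumar and Becker [16].

### C. Main Contributions

1) **Limits for all causal policies.** For an arbitrary input matrix, we bound the spectral radius and the Mahler measure of every stabilizable plant, with explicit constants (Theorem 1).

2) **A matching controller.** For controllable single-actuator plants and unconstrained power, one controller attains both bounds for every moment. The remaining factors depend only on the state dimension, the moment and the number of pilots (Theorem 2).

3) **The value of pilots and of probing.** For these plants and $N\le T$, one pilot per slot is as good as exact delayed CSI for mean-square stabilization, up to a constant factor. We identify the plants for which this pilot matters (Corollary 2). We also show that pilot-free beamforming along an isotropically initialized Kalman prediction gains nothing from diversity (Proposition 1).

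*Notation:* $(\cdot)^H$ is the Hermitian transpose, $\|\cdot\|$ is the Euclidean norm, $\|g\|_P^2=g^HPg$, and $[x]_j$ is the $j$th entry of $x$. We write $\langle g\rangle=(1+\|g\|^2)^{1/2}$. If $A$ has eigenvalues $\lambda_i$, then $\rho(A)=\max_i|\lambda_i|$ and $\mu(A)=\prod_i\max\{1,|\lambda_i|\}$. All Gaussian vectors are circularly symmetric about their means.

## II. System Model

### A. Dynamic Plant and Fading Channel

We use the linear OFDM model of [1] with a stationary channel:
$$x_{k+1}=Ax_k+B\operatorname{Diag}(u_k)h_{k+1}+w_k,\tag{1}$$
$$h_{k+1}=\alpha h_k+v_k.\tag{2}$$
The state is $x_k\in\mathbb C^S$, and the command $u_k$ and the gains $h_k$ lie in $\mathbb C^N$. We take $0\le\alpha<1$ and define
$$T=\frac1{1-\alpha^2},\qquad M=\min\{N,T\}.$$
The vectors $x_0\sim\mathcal{CN}(0,\sigma_x^2I)$, $h_0\sim\mathcal{CN}(0,TI)$, $v_k\sim\mathcal{CN}(0,I)$ and $w_k\sim\mathcal{CN}(0,W)$ are all independent, with $\sigma_x>0$ and $W\succ0$. Receiver noise is included in $w_k$.

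The channel (2) is the unit-power channel multiplied by $\sqrt T$. This scaling is harmless because transmit power is unconstrained. A negative $\alpha$ reduces to our case on replacing $h_k$ by $(-1)^kh_k$.

### B. Information at the Remote Controller

In slot $k$ the controller chooses $u_k$ and $q$ pilot vectors $s_{k,i}\in\mathbb C^N$. It then observes $x_{k+1}$ and the pilot responses
$$s_{k,i}^Hh_{k+1}+n_{k,i},\qquad i=1,\dots,q,\tag{3}$$
where the $n_{k,i}$ are independent $\mathcal{CN}(0,1)$ noises. Pilots do not act on the plant. The pilot-free case is $q=0$. A policy is any measurable, possibly randomized, rule that makes these choices from past observations.

Suppose that the channel information in slot $k$ is $y_k=E_k^Hh_{k+1}+\nu_k\in\mathbb C^m$, where $E_k$ and the covariance $D_k$ of the fresh Gaussian noise $\nu_k$ are determined by the past. Given the observations from slots before $k$, the channel $h_k$ is then $\mathcal{CN}(\hat h_k,\Sigma_k)$ [17]. Here $\hat h_0=0$, $\Sigma_0=TI$, and
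$$\begin{aligned}
\Pi_k&=\alpha^2\Sigma_k+I,\qquad \Omega_k=E_k^H\Pi_kE_k+D_k,\\
\hat h_{k+1}&=\alpha\hat h_k+\Pi_kE_k\Omega_k^{-1}(y_k-\alpha E_k^H\hat h_k),\\
\Sigma_{k+1}&=\Pi_k-\Pi_kE_k\Omega_k^{-1}E_k^H\Pi_k .
\end{aligned}\tag{4}$$
The matrix $\Omega_k$ will always be invertible.

### C. Single-Actuator Plants

A *single-actuator plant* is one for which $(A,B)$ is controllable and $B$ has rank one and no zero column. After the entries of $u_k$ are scaled and conjugated, (1) becomes
$$x_{k+1}=Ax_k+b\,u_k^Hh_{k+1}+w_k,\tag{5}$$
with $(A,b)$ controllable. The same equation describes a controller with $N$ antennas and an actuator with one. In that setting, (3) is an ordinary pilot symbol.

## III. Stabilizability of Linear Systems over OFDM

### A. Problem Formulation

For $p>0$, a policy is *$p$-stabilizing* if
$$\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\mathbb E\|x_k\|^p<\infty.\tag{6}$$
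For $p=2$ this is the stability criterion of [1].

**Problem 1 (Fundamental Limit).** Given $N$, $T$ and $q$, bound the instability of every plant that has a $p$-stabilizing policy.

**Problem 2 (Controller Design).** For single-actuator plants, attain these bounds up to factors independent of $N$, $T$ and the plant's coefficients.

### B. Solution to Problem 1

**Persistent channel uncertainty.** A controller that takes few measurements always leaves some directions poorly known. Both of our theorems use this fact. Let
$$t_j=T(1-\alpha^{2j}),\qquad\text{so that}\qquad t_1=1,\quad t_{j+1}=\alpha^2t_j+1,\quad \tfrac12\min\{j,T\}\le t_j\le\min\{j,T\}.$$

**Lemma 1 (Prediction Covariance).** *In (4), $I\preceq\Pi_k\preceq TI$. With eigenvalues in increasing order,*
$$\lambda_i(\Pi_k)\ge t_{\lceil i/m\rceil}\quad(i\le N),\qquad\lambda_{i+m}(\Sigma_{k+1})\ge\lambda_i(\Pi_k)\quad(i\le N-m).$$

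*Proof:* We have $\Pi_0=TI$, $0\preceq\Sigma_{k+1}\preceq\Pi_k$ and $\alpha^2T+1=T$, which gives $I\preceq\Pi_k\preceq TI$. The matrix $\Pi_k-\Sigma_{k+1}$ has rank at most $m$, so Weyl's inequality gives the last claim. Hence $\lambda_{i+m}(\Pi_{k+1})\ge\alpha^2\lambda_i(\Pi_k)+1$, and the remaining claim follows by induction on $k$. ∎

**Necessary conditions.**

**Theorem 1 (Limits of Stabilization).** *Let $B$ have rank $d\ge1$. If (1) has a $p$-stabilizing policy with $q$ pilots per slot, then*
$$\rho(A)^p\le(4M)^{d+q},\tag{7}$$
$$\mu(A)\le e^{S/p}\Big(9SM\min\{(d+q)M,\ N\}\Big)^{d/2}.\tag{8}$$
*Both bounds remain valid when the pilots are noiseless.*

*Proof:* See Appendix A. ∎

The two bounds have different causes. Bound (7) comes from rare periods in which every measured combination is in a deep fade, so that the plant is effectively uncontrolled. The unmeasured gains need not fade during such a period. Bound (8) reflects the relative precision with which a command can be delivered under ordinary conditions.

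For example, the simulations in [1] use $\alpha=0.95$. At this value, (7) shows that no single-actuator plant with $\rho(A)>6.41$ can be stabilized in mean square without pilots, whatever the number of subcarriers.

### C. Solution to Problem 2

**Channel measurement.** We put (5) in controller canonical form:
$$b=(1,0,\dots,0)^{\mathsf T},\qquad [Ax]_1=\sum_{j=1}^Sa_j[x]_j,\qquad [Ax]_{j+1}=[x]_j .$$
Thus $\det(zI-A)=z^S-\sum_ja_jz^{S-j}$. Define
$$\sigma^2=(b^HW^{-1}b)^{-1},\qquad n_k=\sigma^2b^HW^{-1}w_k,\qquad w_k^\perp=w_k-bn_k .$$
Then $n_k\sim\mathcal{CN}(0,\sigma^2)$ is independent of $w_k^\perp$. The controller can compute $\eta_k=\sigma^2b^HW^{-1}(x_{k+1}-Ax_k)$, and
$$\eta_k=u_k^Hh_{k+1}+n_k,\qquad x_{k+1}=Ax_k+b\eta_k+w_k^\perp.\tag{9}$$
Hence $\eta_k$ carries all the channel information in the state transition.

**Pessimistic estimate.** The controller beamforms along the minimizer of
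$$F_k(g)=\phi(g)+\|g-\hat h_k\|^2_{\Sigma_k^{-1}},\qquad\phi(g)=2\langle g\rangle-\frac{\|g\|^2}{4T}.\tag{10}$$
Since $\Sigma_k\preceq TI$, this function is strongly convex. The term $2\langle g\rangle$ favors weak channels that are consistent with the data. The quadratic term compensates for the drift of (2) toward zero.

**Algorithm 1: Pessimistic Beamforming with Probing** (for $N\ge q+1$)

Set $\hat h_0=0$ and $\Sigma_0=TI$. In each slot $k$, perform the following steps.

1. *Estimate.* Set $g_k=\arg\min F_k$, $r_k=\langle g_k\rangle$ and $\beta_k=g_k/r_k$.
2. *Probe.* Let $f_0,\dots,f_q$ be orthonormal eigenvectors for the $q+1$ largest eigenvalues of $\Pi_k$. Choose the phase of $f_0$ so that $f_0^H\beta_k\ge0$. Set
$$e_k=\beta_k+r_k^{-1/2}f_0,\qquad s_{k,i}=r_k^{-1/2}f_i,\qquad E_k=[e_k,s_{k,1},\dots,s_{k,q}].$$
3. *Control.* Set $\hat y_k=1+e_k^Hg_k$. Let $c_k=-[Ax_k]_1/\hat y_k$ if this number has modulus at least $\sigma$, and let $c_k=\sigma$ otherwise. Send $u_k=\bar c_ke_k$ and the pilots.
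4. *Update.* Stack $\eta_k/c_k$ and the pilot responses into $y_k$. Apply (4) with $D_k=\operatorname{Diag}(\sigma^2/|c_k|^2,1,\dots,1)$.

The probe is as large as the beam in a deep fade and shrinks as the estimated gain grows. The algorithm does not depend on $p$.

**Plant stability.** Define
$$\Phi=\max\{\mu(A),\ \rho(A)^{p/(q+1)}\}.$$

**Theorem 2 (Stability under Algorithm 1).** *For every $S\ge1$, $p>0$ and $q\ge0$ there is a constant $C_0=C_0(S,p,q)$ with the following property. For every single-actuator plant of dimension $S$, if*
$$\min\{N,T\}\ge C_0\Phi,\tag{11}$$
*then Algorithm 1 achieves $\sup_k\mathbb E\big[\|x_k\|^p+\|u_k\|^p\big]<\infty$.*

*Proof:* See Appendix B. ∎

For $p=2$, condition (11) therefore makes the average quadratic cost of [1] finite.

## IV. Consequences for Pilot Overhead

### A. The Stabilizability Threshold

Theorem 1 with $d=1$ matches Theorem 2.

**Corollary 1 (Threshold).** *A single-actuator plant is $p$-stabilizable if $M\ge C_0\Phi$, and only if*
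$$M\ge\Phi\big/\max\big\{4,\ 3e^{S/p}\sqrt{S(q+1)}\big\}.$$
*For scalar single-actuator plants, the supremum of the $p$-stabilizable values of $|A|$ equals*
$$\min\{N,T\}^{\min\{1,\,(q+1)/p\}}$$
*up to factors that depend only on $p$ and $q$.*

When $M<C_0$, the last statement uses the fact that $|A|<1$ needs no control. Without pilots, the exponent has a transition at the first moment: it is $1$ for $p\le1$ and $1/p$ for $p>1$.

### B. The Value of a Pilot

**Corollary 2 (Mean-Square Stabilization).** *Consider single-actuator plants with $p=2$ and $N\le T$. Up to factors that depend only on $S$, the following numbers of subcarriers are necessary and sufficient.*

| Channel information | Subcarriers |
|---|---|
| No pilots | $\max\{\mu(A),\rho(A)^2\}$ |
| One pilot per slot | $\mu(A)$ |
| $h_0,\dots,h_k$ known exactly in slot $k$ | $\mu(A)$ |

*Proof:* The first two rows follow from Corollary 1. Exact delayed CSI can simulate one pilot, which gives sufficiency in the third row. Conversely, $N$ noiseless pilots reveal $h_1,\dots,h_k$, and (8) gives $\mu(A)\le3e^{S/2}\sqrt S\,N$. Step 4 of Appendix A shows that revealing $h_0$ as well does not change this bound. ∎

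In this regime, pilots save more than a constant factor exactly when the largest pole far exceeds, in modulus, the product of the other unstable poles. Without pilots, one unstable pole $\lambda$ requires on the order of $|\lambda|^2$ subcarriers, and so do two poles of that modulus. For general $p$, the same argument shows that $\lceil p\rceil-1$ pilots attain the order achieved with exact delayed CSI.

### C. The Need for Probing

**Proposition 1 (Passive Learning).** *Consider (5) with $q=0$. Suppose that each $u_k$ is a scalar multiple of the current Kalman prediction. Suppose also that the recursion starts from a multiple of $I$ as covariance, and from a nonzero prediction $\omega$ independent of the channel, the noises and $x_0$. If this policy is $p$-stabilizing, then $\rho(A)^p\le4$, for all $N$ and $T$.*

*Proof:* Assume that the prediction lies in $\mathbb C\omega$ and that $\omega$ is an eigenvector of its covariance. Then $u_k\in\mathbb C\omega$. The measurement update therefore changes the prediction by a multiple of $\omega$ and the covariance by a multiple of $\omega\omega^H$. The time update also preserves both properties, so they hold for all $k$. The loop thus uses only the scalar Gauss–Markov gain $\omega^Hh_k/\|\omega\|$. Apply (7) with $N=1$. ∎

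The unquantized law in [1, Theorem 2], driven by the filter given there, has this form when the columns of $B$ are equal and the control weight is a multiple of $I$. For $\rho(A)>2$ its quadratic cost is then infinite, whatever Riccati kernel is used. This is consistent with the conditional stability theorem of [1]. At a zero channel prediction, the Riccati equation assumed there reads $P=Q+A^{\mathsf T}PA$, which has no positive definite solution for unstable $A$.

## V. Conclusions and Future Work

For single-actuator plants with unconstrained power, stabilizability is governed by $\min\{N,T\}$. Up to constants, this quantity must exceed both the Mahler measure and a power of the spectral radius. Pilots lower that power, and a controller that probes in every slot meets both requirements.

The constant $C_0$ from our proof is large, and we do not determine sharp constants. Other open cases are matching sufficient conditions for several actuators, a transmit-power constraint, and a growing number of pilots when $N\gg T$.

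## Appendix

### A. Proof of Theorem 1

Fix a $p$-stabilizing policy. By (6), $\mathbb E\|x_n\|^p$ is finite and $O(n)$. We assume $\rho(A)>1$, since otherwise both bounds are trivial.

**Step 1: Two auxiliary channel laws.** Let $m=\min\{d+q,N\}$. Choose measurably a matrix $E_k$ with $m$ orthonormal columns whose range contains the pilots and the columns of $(B\operatorname{Diag}(u_k))^H$. Put $z_k=E_k^Hh_{k+1}$.

Let $\mathcal G_n$ be generated by $z_0,\dots,z_{n-1}$ and by the *exogenous variables*, namely $x_0$, the policy's random seed and the additive noises of slots before $n$. Then $x_n$, $u_n$ and $E_n$ are $\mathcal G_n$-measurable. The filter (4) holds for this filtration with $D_k=0$.

Let $P$ be the true law. We run the same policy, with the same exogenous law, over two other channels.

- Under $Q_1$, the $h_k$ are independent $\mathcal{CN}(0,I/4)$ vectors.
- Under $Q_2$, the channel is the stationary solution of (2) with $\alpha$ replaced by $\tilde\alpha=(1-1/M)^{1/2}$.

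For $Q\in\{Q_1,Q_2\}$, let $\mathcal D_n$ be the relative entropy $D(Q\|P)$ on $\mathcal G_n$, and let
$$\Theta=\sup_k\mathbb E_Q\big\|\mathbb E_Q[h_{k+1}\mid\mathcal G_k]\big\|^2 .$$
Steps 3 and 4 show that these quantities are finite.

**Step 2: Independent copies of the loop.** Let $\lambda_1,\dots,\lambda_j$ be eigenvalues of $A$ outside the unit circle, counted with multiplicity. We claim that
$$\log|\lambda_1\cdots\lambda_j|\le d\log\big(1+2\sqrt{j\Theta}\big)+\frac jp\limsup_{n\to\infty}\frac{\mathcal D_n}{n}.\tag{12}$$

A Schur decomposition gives a $j\times S$ matrix $U$ with orthonormal rows such that $UA=\Lambda U$, where $\Lambda$ has these eigenvalues. Run $j$ independent copies of the whole closed loop, and let $\mathcal G_k^*$ be their joint filtration. Put $X_k=U[x_k^{(1)},\dots,x_k^{(j)}]$. This matrix is almost surely invertible, because $\sigma_x>0$ and $W\succ0$. It satisfies
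$$X_{k+1}=\Lambda X_k+R_k(\mathbf h)+W_k .$$
Here $\mathbf h$ stacks the $j$ channels at time $k+1$, and $W_k$ is independent centered Gaussian noise. The linear map $R_k$ is $\mathcal G_k^*$-measurable, and its values have rank at most $d$.

We use the Donsker–Varadhan inequality $\mathbb E_QY\le D(Q\|P)+\log\mathbb E_Pe^Y$ [18]. Hadamard's inequality and independence give $\mathbb E_P|\det X_n|^p\le(\mathbb E_P\|x_n\|^p)^j$. Hence
$$p\,\mathbb E_Q\log|\det X_n|\le j\mathcal D_n+O(\log n).\tag{13}$$
The same argument shows that $\log^+|\det X_n|$ is $Q$-integrable.

For a lower bound, recall that
$$\mathbb E\log|\psi(\zeta)|\ge\log|\psi(0)|\tag{14}$$
for every complex polynomial $\psi$ and centered Gaussian vector $\zeta$. This follows by averaging over the rotations $e^{it}\zeta$ and using subharmonicity.

Given $\mathcal G_k^*$, the vector $\mathbf h$ is Gaussian under $Q$. Write its mean as $\theta_k\omega$, with $\theta_k\ge0$ and $\|\omega\|=1$. We show that
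$$\mathbb E_Q\big[\log|\det X_{k+1}|\,\big|\,\mathcal G_k^*\big]\ge\log|\det(\Lambda X_k)|-d\log(1+2\theta_k).\tag{15}$$
Under $Q_1$ we have $\theta_k=0$, and (15) is (14).

Under $Q_2$, the conditional covariance of $\mathbf h$ is at least $I$. Thus $\mathbf h$ has the conditional law of $(\theta_k+Z)\omega+\zeta$, where $Z\sim\mathcal{CN}(0,1)$ and $\zeta$ is an independent centered Gaussian vector. By (14), deleting $\zeta$ and $W_k$ cannot increase the left side of (15). The remaining determinant is
$$\det(\Lambda X_k)\prod_i\big(1+\xi_i(\theta_k+Z)\big),$$
where the $\xi_i$ are the at most $d$ nonzero eigenvalues of $(\Lambda X_k)^{-1}R_k(\omega)$. Jensen's formula and $\mathbb E\log|Z|=-0.288\ldots>-\log2$ give
$$\mathbb E\log|1+\xi(\theta+Z)|\ge\log\max\{|1+\xi\theta|,\ |\xi|/2\}\ge-\log(1+2\theta).$$
The last step uses $1\le|1+\xi\theta|+|\xi|\theta$. This proves (15).

Now $\mathbb E_Q\theta_k\le\sqrt{j\Theta}$, and $\mathbb E_Q\log|\det X_0|$ is finite. Summing (15), using concavity of the logarithm and comparing with (13) proves (12).

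**Step 3: Proof of (7).** Take $Q=Q_1$, so that $\Theta=0$. Fix the exogenous variables and a value of $z=(z_0,\dots,z_{n-1})$. These determine $E_0,\dots,E_{n-1}$.

The conditional $P$-density at $z$ is the product of the one-step Gaussian densities given by (4). It therefore equals the density at $z$ in the experiment where these matrices are fixed in advance:
$$\frac{\exp(-z^HG^{-1}z)}{\pi^{mn}\det G},\qquad\det G=\prod_{k<n}\det\Omega_k .$$
Here $G$ is the compression of the covariance of $(h_1,\dots,h_n)$ by the isometry $\operatorname{Diag}(E_0,\dots,E_{n-1})$. Each gain has spectral density $|1-\alpha e^{it}|^{-2}\ge1/4$, so $G\succeq I/4$. The $Q_1$-density is $(4/\pi)^{mn}e^{-4\|z\|^2}$. Consequently, on $\mathcal G_n$,
$$\frac{dQ_1}{dP}\le4^{mn}\prod_{k<n}\det\Omega_k.\tag{16}$$

The matrix $\Sigma_{k+1}$ vanishes on the range of $E_k$. On the orthogonal complement, it is the Schur complement of $\Omega_k$ in $\Pi_k$. Its nonzero eigenvalues $\tau_1\le\dots\le\tau_{N-m}$ thus have product $\det\Pi_k/\det\Omega_k$, and $\tau_i\ge t_{\lceil i/m\rceil}$ by Lemma 1. Since $\det\Pi_{k+1}=\prod_i(\alpha^2\tau_i+1)$,
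$$\frac{\det\Omega_k\,\det\Pi_{k+1}}{\det\Pi_k}=\prod_{i=1}^{N-m}\Big(\alpha^2+\frac1{\tau_i}\Big)\le\prod_{l=1}^{\lceil N/m\rceil-1}\Big(\frac{t_{l+1}}{t_l}\Big)^m=t_{\lceil N/m\rceil}^m\le M^m .$$
Multiplying over $k$ bounds the right side of (16) by $T^N(4M)^{mn}$. Hence $\mathcal D_n\le mn\log(4M)+N\log T$. Inequality (12) with $j=1$ and a dominant eigenvalue gives (7).

**Step 4: Proof of (8).** Take $Q=Q_2$. If $M=T$, then $\mathcal D_n=0$. Otherwise $M=N$ and $0\le\alpha-\tilde\alpha\le1-\tilde\alpha^2=1/N$. By data processing, $\mathcal D_n$ is at most the relative entropy between the two laws of $(h_0,\dots,h_n)$. Thus
$$\mathcal D_n\le O(1)+n(\alpha-\tilde\alpha)^2\,\mathbb E_Q\|h_0\|^2\le O(1)+n .$$
Also $\Theta\le\mathbb E_Q\|h_0\|^2=NM$. These two bounds and Step 2 remain valid if $h_0$ is added to every $\mathcal G_n$.

For a second bound on $\Theta$, let $\Theta_k=\mathbb E_Q\|\mathbb E_Q[h_{k+1}\mid\mathcal G_k]\|^2$, so that $\Theta_0=0$. In the filter for $Q_2$, the correction to the mean is conditionally centered. Its covariance $\Pi_k-\Sigma_{k+1}$ has rank at most $m$ and is at most $MI$. Hence
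$$\Theta_{k+1}\le(1-1/M)(\Theta_k+mM),$$
which gives $\Theta\le mM^2$. Applying (12) to all eigenvalues outside the unit circle, with $\Theta\le M\min\{mM,N\}$, gives (8). ∎

### B. Proof of Theorem 2

Let $m=q+1$. We will choose $C_0\ge m$, so that $N\ge m$. If $p<m$, replacing $p$ by $m$ leaves $\Phi=\mu(A)$ unchanged and strengthens the conclusion. We therefore assume $p\ge m$.

Below, $C$ denotes constants that depend only on $S$, $p$ and $q$. Constants denoted by $K$ may depend on all system parameters, but not on $k$. Let $\mathcal F_k$ be the controller's information at the start of slot $k$.

Since $\|\beta_k\|^2=1-r_k^{-2}$ and $f_0^H\beta_k\ge0$, Algorithm 1 satisfies
$$1\le\|e_k\|\le2,\qquad e_k^H\beta_k\ge1-r_k^{-2},\qquad r_k\le\hat y_k\le3r_k,\qquad 0\prec D_k\preceq I.\tag{17}$$
Define
$$\Gamma_k=F_k(g_k),\qquad\chi_k=\|y_k-\alpha E_k^H\hat h_k\|^2_{\Omega_k^{-1}},\qquad\ell_k=\Gamma_{k+1}-\Gamma_k+\chi_k+28 .$$
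Put $\ell_{-2}=\ell_{-1}=1$, $e_{-1}=0$ and $L_k=\ell_{k-2}\ell_{k-1}\ell_k$.

We first show that $L_k$ controls the error of the pessimistic estimate in the measured directions, uniformly in $N$ and $T$. We then integrate over the next observation, and finally use $e^{-\Gamma_k}$ as a Lyapunov weight.

**Lemma 2 (Pathwise Tracking).** *For every sequence of observations, $\ell_k\ge1$ and*
$$\max\Big\{\frac{r_{k+1}}{r_k},\frac{r_k}{r_{k+1}}\Big\}\le C(\ell_{k-1}\ell_k)^2,\qquad\|y_k-E_k^Hg_k\|\le CL_k^3.\tag{18}$$

*Proof:* **Step 1: A dissipation inequality.** For all $g,g'\in\mathbb C^N$,
$$\phi(g')-\phi(g)+\|g'-\alpha g\|^2\ge\|g'-g\|-27.\tag{19}$$
To see this, put $v=\|g'-\alpha g\|$, $s=\|g\|/T$ and $t=v+s$. Since $1-\alpha\le1/T$, we have $\|g'-g\|\le t$. Moreover,
$$\frac{\|g\|^2-\|g'\|^2}{4T}\ge\frac{s^2}4-\frac{sv}2-\frac{v^2}4 .$$
The function $\langle\cdot\rangle$ is 1-Lipschitz, so the left side of (19) is at least
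$$\frac34v^2-\frac12sv+\frac14s^2-2t=\frac{t^2}{12}+\frac{(2v-s)^2}6-2t\ge t-27 .$$

**Step 2: A lower bound on $\ell_k$.** Let
$$\Psi(g)=\langle g\rangle-r_k-\operatorname{Re}\beta_k^H(g-g_k).$$
This function is nonnegative by convexity, and it is 2-Lipschitz. For $k\ge1$,
$$\Sigma_k^{-1}=\Pi_{k-1}^{-1}+E_{k-1}D_{k-1}^{-1}E_{k-1}^H\succeq I/T+e_{k-1}e_{k-1}^H,$$
and this lower bound also holds for $k=0$. The gradient of $F_k$ vanishes at $g_k$, so
$$F_k(g)-\Gamma_k=2\Psi(g)+\|g-g_k\|^2_{\Sigma_k^{-1}-I/(4T)}\ge2\Psi(g)+|e_{k-1}^H(g-g_k)|^2.\tag{20}$$

Completing squares in (4) gives, for every $g'$,
$$\|g'-\hat h_{k+1}\|^2_{\Sigma_{k+1}^{-1}}+\chi_k=\|y_k-E_k^Hg'\|^2_{D_k^{-1}}+\min_g\Big\{\|g'-\alpha g\|^2+\|g-\hat h_k\|^2_{\Sigma_k^{-1}}\Big\}.$$
Take $g'=g_{k+1}$, let $g$ attain the minimum, and add $\phi(g_{k+1})$ to both sides. By (19) and (20),
$$\ell_k\ge1+\|y_k-E_k^Hg_{k+1}\|^2+\|g_{k+1}-g\|+2\Psi(g)+|e_{k-1}^H(g-g_k)|^2 .$$
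In particular, $\ell_k\ge1$. With $\Delta_k=g_{k+1}-g_k$, it also follows that
$$\|y_k-E_k^Hg_{k+1}\|\le\ell_k,\qquad|e_{k-1}^H\Delta_k|\le2\ell_k,\qquad\Psi(g_{k+1})\le2\ell_k.\tag{21}$$

The vectors $(1/r_k,\beta_k)$ have unit norm. Direct expansion therefore gives
$$\Psi(g_{k+1})=\frac{r_{k+1}}2\Big(\|\beta_{k+1}-\beta_k\|^2+\big(r_{k+1}^{-1}-r_k^{-1}\big)^2\Big).$$
Hence
$$\|\beta_{k+1}-\beta_k\|\le2\sqrt{\ell_k/r_{k+1}},\qquad r_k^{-1}\le3\sqrt{\ell_k/r_{k+1}}.\tag{22}$$

**Step 3: Variation of the gain.** We claim that
$$\big|\sqrt{r_{k+1}}-\sqrt{r_k}\big|\le300\,\ell_{k-1}\ell_k.\tag{23}$$
Suppose first that $r_k\le100\ell_{k-1}$. This includes $k=0$, since $g_0=0$. By (22), $\sqrt{r_{k+1}}\le3r_k\sqrt{\ell_k}$, so both square roots are at most $300\ell_{k-1}\ell_k$.

Otherwise $\tau=\sqrt{\ell_{k-1}/r_k}<1/10$. Then (17) and (22), at time $k-1$, give
$$\operatorname{Re}e_{k-1}^H\beta_k\ge1-9\tau^2-4\tau>\tfrac12 .$$
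Multiply the identity
$$\Delta_k=(r_{k+1}-r_k)\beta_k+r_{k+1}(\beta_{k+1}-\beta_k)\tag{24}$$
by $e_{k-1}^H$. Using (21) and (22), we obtain
$$\tfrac12|r_{k+1}-r_k|\le2\ell_k+4\sqrt{\ell_kr_{k+1}}\le6\ell_k\sqrt{r_{k+1}} .$$
This proves (23). Since all $r_k\ge1$, the first bound in (18) follows.

**Step 4: The prediction error.** From (22)–(24) and the first bound in (18),
$$\|\Delta_k\|\le C(\ell_{k-1}\ell_k)^2\sqrt{r_k},\qquad\|e_k-e_{k-1}\|\le\frac{C\ell_{k-2}\ell_{k-1}}{\sqrt{r_k}} .$$
For $k=0$, the second inequality holds because $r_0=\|e_0\|=1$. The powers of $r_k$ cancel in the product, so
$$|e_k^H\Delta_k|\le|e_{k-1}^H\Delta_k|+\|e_k-e_{k-1}\|\,\|\Delta_k\|\le CL_k^3 .$$
Each pilot has norm $r_k^{-1/2}$, so also $|s_{k,i}^H\Delta_k|\le CL_k^3$. The first inequality in (21) completes the proof. ∎

**Lemma 3 (Effect of Probing).** *For every $\kappa\ge0$ there is a constant $C_\kappa$, depending only on $\kappa$, $S$, $p$ and $q$, such that*
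$$\mathbb E\big[\ell_k^\kappa e^{-\Gamma_{k+1}}\,\big|\,\mathcal F_k\big]\le C_\kappa(\ell_{k-2}\ell_{k-1})^{6m}\min\{1,r_k/M\}^m\,e^{-\Gamma_k}.$$

*Proof:* Given $\mathcal F_k$, both $\ell_k$ and $\Gamma_{k+1}$ are functions of $y_k$, whose density is $e^{-\chi_k}/(\pi^m\det\Omega_k)$. The conditional expectation therefore equals
$$\frac{e^{28-\Gamma_k}}{\pi^m\det\Omega_k}\int_{\mathbb C^m}\ell_k(y)^\kappa e^{-\ell_k(y)}\,dy .$$
By Lemma 2, $\ell_k(y)^3\ge\|y-E_k^Hg_k\|/R$ with $R=C(\ell_{k-2}\ell_{k-1})^3$. Since $\ell^\kappa e^{-\ell}\le C_\kappa e^{-\ell/2}$, the integral is at most $C_\kappa R^{2m}$.

It remains to bound $\det\Omega_k$ from below. First,
$$\Omega_k\succeq E_k^H\Pi_kE_k+\operatorname{Diag}(0,I_q).$$
The first diagonal entry on the right is $e_k^H\Pi_ke_k\ge1$, and its Schur complement is at least $I_q$. Hence $\det\Omega_k\ge1$.

Second, by Lemma 1 the $m$ largest eigenvalues of $\Pi_k$ are at least $t_{\lfloor N/m\rfloor}\ge M/(4m)$. With $J=[f_0,\dots,f_q]$, this gives $\Pi_k\succeq\frac M{4m}JJ^H$. The matrix $J^HE_k$ is triangular, and its diagonal entries are at least $r_k^{-1/2}$. Hence
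$$\det\Omega_k\ge\Big(\frac M{4mr_k}\Big)^m .$$
The two lower bounds prove the lemma. ∎

**A gain-dependent norm.** Put $\vartheta=m/p\le1$. For a constant $\varepsilon\in(0,1]$ to be chosen below, define
$$\gamma_k=\varepsilon\max\{1,M/r_k\}^{\vartheta},\qquad|x|_k=\max_{1\le j\le S}\gamma_k^{j-1}|[x]_j|,\qquad C_0=\max\{m,(2/\varepsilon)^{S/\vartheta}\}.$$
Note that $\varepsilon\le\gamma_k\le M$.

Up to sign, $a_j$ is the $j$th elementary symmetric function of the eigenvalues of $A$. Since $\mu(A)\le\Phi$ and $\rho(A)\le\Phi^\vartheta$, condition (11) gives
$$|a_j|\le2^S\min\{\mu(A),\rho(A)^j\}\le2^S\Phi^{\min\{1,\vartheta j\}}\le\varepsilon^SM^{\min\{1,\vartheta j\}}\le r_k\gamma_k^j.\tag{25}$$
The last inequality is immediate for $r_k\ge M$. For $r_k\le M$, it holds because $r(M/r)^{\vartheta j}$ is monotone on $[1,M]$, with endpoint values $M^{\vartheta j}$ and $M$.

By (25), $|[Ax_k]_1|\le Sr_k\gamma_k|x_k|_k$. Step 3 of Algorithm 1 and (17) then give
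$$|c_k|\le S\gamma_k|x_k|_k+\sigma,\qquad\big|[Ax_k]_1+c_k\hat y_k\big|\le6\sigma r_k .$$
By (9),
$$[x_{k+1}]_1=\big([Ax_k]_1+c_k\hat y_k\big)+c_k\big([y_k]_1-\hat y_k\big)+[w_k^\perp]_1,\qquad[x_{k+1}]_{j+1}=[x_k]_j+[w_k^\perp]_{j+1}.$$
Lemma 2 gives $|[y_k]_1-\hat y_k|\le CL_k^3$ and $\gamma_{k+1}\le CL_k^2\gamma_k$. Consequently,
$$|x_{k+1}|_{k+1}\le L_k^{2S+1}\Big(C\gamma_k|x_k|_k+K\big(r_k+\|w_k^\perp\|\big)\Big),\tag{26}$$
where $C$ does not depend on $\varepsilon$.

**Lyapunov drift.** Let $\kappa=(2S+1)p+6m$ and
$$V_k=|x_k|_k^p\,e^{-\Gamma_k}\,\ell_{k-2}^{\kappa}\,\ell_{k-1}^{2\kappa}.$$
By (26),
$$V_{k+1}\le C\gamma_k^p|x_k|_k^p\,(\ell_{k-2}\ell_{k-1})^{\kappa-6m}\,\ell_{k-1}^\kappa\,\ell_k^{3\kappa}e^{-\Gamma_{k+1}}+Y_k,$$
where
$$Y_k=KL_k^{3\kappa}\big(r_k+\|w_k^\perp\|\big)^pe^{-\Gamma_{k+1}}.$$
Apply Lemma 3 with exponent $3\kappa$. Since $\gamma_k^p\min\{1,r_k/M\}^m=\varepsilon^p$,
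$$\mathbb EV_{k+1}\le C\varepsilon^p\,\mathbb EV_k+\mathbb EY_k.\tag{27}$$
Choose $\varepsilon=\varepsilon(S,p,q)$ so that $C\varepsilon^p\le1/2$. This fixes $C_0$.

**The remainder.** We have $\Gamma_k\le\phi(\hat h_k)\le4T+2$. In the other direction, $\Sigma_k^{-1}\succeq I/T$, and
$$\|g-\hat h_k\|^2-\tfrac14\|g\|^2\ge-\tfrac13\|\hat h_k\|^2$$
for all $g$. Therefore
$$2r_k-\frac{\|\hat h_k\|^2}{3T}\le\Gamma_k\le4T+2.\tag{28}$$
By the conditional Jensen inequality,
$$\mathbb E\exp\frac{2\|\hat h_k\|^2}{3T}\le\mathbb E\exp\frac{2\|h_k\|^2}{3T}=3^N .$$
Thus $\mathbb Ee^{-2\Gamma_k}\le3^N$, and every moment of $r_k$ and $|\Gamma_k|$ is bounded uniformly in $k$. The same holds for $\ell_k$, because $\chi_k$ is distributed as a sum of $m$ independent unit exponentials. Hölder's inequality now gives $\sup_k\mathbb EY_k<\infty$.

Since $\mathbb EV_0<\infty$, inequality (27) implies $\sup_k\mathbb EV_k<\infty$. By (28) and $\ell_k\ge1$,
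$$V_k\ge\varepsilon^{(S-1)p}e^{-4T-2}\max_j|[x_k]_j|^p .$$
Hence $\sup_k\mathbb E\|x_k\|^p<\infty$. Finally, $\|u_k\|\le2|c_k|\le K(\|x_k\|+1)$, so the commands also have bounded $p$th moments. ∎
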